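# Edge thresholds for least-squares with $|t|^\alpha$ regularization in the continuum: a proof in dimension three and counterexamples in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study images with values in $[0,1]$ that globally minimize a least-squares term plus the integral, over their edges, of the contrast raised to a power $\alpha\in(0,1)$. The acquisition operator and the back-projected residual are assumed bounded. For discrete images, Nikolova proved that every nonzero difference exceeds a threshold, but her threshold tends to zero as the grid is refined. We show that the existence of a threshold in the continuum depends on the dimension. In dimension three, for every $\alpha$, each small ball contains at most four gray values, and these differ by at least a positive constant. The radius and the constant are uniform over the data, on compact subsets of a Lipschitz domain and up to the boundary of a box. For $\alpha<1/2$ and all sufficiently large dimensions there is no threshold, even for denoising on a ball with a fixed small regularization parameter.

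**Key words.** image restoration, nonconvex regularization, edge recovery, minimal partitions, calibrations

**AMS subject classifications.** 49Q20, 49N60, 52B11, 94A08

## 1. Introduction

An image $u$ on a domain $\Omega\subset\mathbb R^d$ is to be estimated from data $y\approx Au$. Let $\mathcal X$ be the set of functions $u\in BV(\Omega)$ with $0\le u\le1$ whose derivative is concentrated on the jump set $J_u$. We write $[u]=|u^+-u^-|$ for the contrast across $J_u$. The estimate $\hat u$ is a global minimizer over $\mathcal X$ of

$$\mathcal F_y(u)=\|Au-y\|^2+\beta\,\Phi(u),\qquad \Phi(u)=\int_{J_u}[u]^\alpha\,d\mathcal H^{d-1}.\tag{1.1}$$

Two assumptions are made throughout.

**H1.** *$\Omega$ is a bounded connected Lipschitz domain, $d\ge2$, $0<\alpha<1$, and $\beta>0$.*

**H2.** *$A$ is a linear map from $L^2(\Omega)$ to a Hilbert space, $\|A\|^2\le M$, and $\|A^*(Au-y)\|_\infty\le M$ whenever $0\le u\le 1$.*

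For bounded data, H2 covers denoising, blurring by an integrable kernel, the Radon transform, and finitely many Fourier samples. By [2, Theorems 4.7 and 4.8], $\Phi$ is lower semicontinuous in $L^1$ and minimizers exist.

Nikolova [13, Theorem 3.3] explained why such potentials give neat edges in discrete images. At a local minimizer, each difference between neighboring pixels is zero or at least a threshold that does not depend on the data. This result has been extended to many discrete models [4, 19, 20]. The threshold does depend on the grid, however. For denoising with mesh size $h$ and the scaling of (1.1), the value given in [13] is $O(h^{(d-1)/(2-\alpha)})$.

One may therefore ask whether the threshold belongs to the model or only to its discretization. Continuum nonconvex models are studied in [7], and the number of jumps of one-dimensional minimizers of related energies is bounded in [6]. We prove two results on this question.

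* If $d=3$, a threshold exists for every $\alpha\in(0,1)$ on each compact subset of $\Omega$, and on all of $\Omega$ if it is a box. It depends on $A$ and $y$ only through $M$. Moreover, at most four gray values occur in any ball of a fixed radius (Theorem 4.3).
* If $\alpha<1/2$ and $d\ge d_0(\alpha)$, no threshold exists for denoising on the unit ball with small $\beta$ (Theorem 5.1).

In particular, no argument that is blind to the dimension, such as the second-order condition used in [13], can give the continuum threshold.

The proofs use ideas from the theory of minimal partitions. Taylor [17] classified the junctions in $\mathbb R^3$ when all interfaces have the same cost. Spadaro [16] showed that planar junctions are triple when the costs are the edge lengths of a Euclidean simplex. He also uses the random rounding of which Lemma 3.1 is a quantitative form. We need the three-dimensional classification for unequal costs, and derive it from the Hodge–Riemann relations for polytopes [11, 18]. A closely related positivity theorem is due to Izmestiev and Schlenker [8].

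The counterexample uses paired calibrations [9]. It was suggested by Brakke's observation [3] that, in high dimensions, the cone over the skeleton of a hypercube stays minimizing when interfaces between opposite regions cost nothing.

**Outline of the paper.** Section 2 illustrates the difficulty. Section 3 collects estimates valid in every dimension. The two theorems are proved in sections 4 and 5 and discussed in section 6. Lemmas and propositions are proved in the appendix.

**Notation.** We write $|E|$ for volume, $\operatorname{Per}$ for perimeter relative to $\Omega$, and $\Phi(u;O)$ for the part of $\Phi(u)$ in $O$. "Area" means $\mathcal H^{d-1}$. A *level set* is a set $\{u=a\}$ of positive volume. It *meets* an open set if the intersection has positive volume, and its *support* consists of the points all of whose neighborhoods it meets. The *interface* of two sets is the intersection of their reduced boundaries. The relative isoperimetric inequality gives

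$$\int_\Omega w\le C_\Omega\,|\{w>0\}|^{1/d}\,|Dw|(\Omega)\qquad\text{if } w\ge0,\quad |\{w>0\}|\le|\Omega|/2.\tag{1.2}$$

## 2. Illustration using two regions

Fix two regions of unit volume with an interface of area $s$, and let $A=I$. If the data have contrast $h$, the cost of restoring the contrast $t$ is

$$\tfrac12(t-h)^2+\beta s|t|^\alpha .$$

A nonzero minimizer satisfies $|t|^{2-\alpha}\ge\alpha(1-\alpha)\beta s$. On the other hand, the minimizer lies in $(0,h]$ as soon as $h^{2-\alpha}>2\beta s$. Weak edges can thus occur precisely across narrow necks.

In (1.1) the regions are not fixed, and a neck may prefer to widen. When a neck shrinks to a point, we obtain a junction in which one gray value fills two separate sectors. The question is whether such a junction can be minimizing.

## 3. Gray values and level sets

For an interval $I=(a,a+\delta)\subset(0,1)$, put $\vartheta_I(s)=\operatorname{dist}(s,\mathbb R\setminus I)$. Let $t$ be uniformly distributed in $I$. The *rounding* $T_t$ sends $(a,t]$ to $a$, sends $(t,a+\delta)$ to $a+\delta$, and fixes all other points. Thus $\mathbb E\,T_t(s)=s$.

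**Lemma 3.1.** *Let $u\in\mathcal X$ and $\Phi(u)<\infty$. Then $T_t(u)\in\mathcal X$ almost surely, and*

$$\mathbb E\,\Phi(T_t(u))\le\Phi(u)-\tfrac14\alpha(1-\alpha)\,\delta\,|D\vartheta_I(u)|(\Omega).$$

**Lemma 3.2.** *There are $N$ and $v_0>0$, depending only on $\alpha,\beta,M,\Omega$, such that every minimizer of $\mathcal F_y$ takes at most $N$ values. Each level set with value in $(0,1)$ has volume at least $v_0$.*

We call $u\in\mathcal X$ *$\Lambda$-minimal* if

$$\Phi(u)\le\Phi(v)+\Lambda\|u-v\|_1\qquad\text{for all } v\in\mathcal X.\tag{3.1}$$

By truncation, the constraint $0\le v\le1$ may be dropped here. By H2, minimizers of $\mathcal F_y$ are $\Lambda$-minimal with $\Lambda=2M/\beta$. We say *locally $\Lambda$-minimal* if (3.1) holds in each relatively compact ball for compactly supported changes of $u$.

The next lemma is an elimination estimate in the spirit of [10]. Its constants do not depend on the distances between the gray values.

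**Lemma 3.3.** *Let $u$ be $\Lambda$-minimal with at most $n$ values. There are $c,C>0$ depending only on $n,\alpha,\Omega$, and $r_0>0$ depending also on $\Lambda$, with the following properties for each level set $E$ and each $r\le r_0$.*

(i) *$|E\cap B(x,r)|\ge cr^d$ for every $x$ in the support of $E$.*

(ii) *$\operatorname{Per}(E;B(x,r))\le Cr^{d-1}$ for every $x$.*

(iii) *For every $t>0$, the set $\{x\in J_u:[u]\le t\}$ has area at most $C\Lambda t^{1-\alpha}$.*

## 4. Enhancement of all edges in dimension three

A *minimal cone* is a locally $0$-minimal function on the whole space that takes finitely many values and is homogeneous of degree zero.

**Lemma 4.1.** *An $L^1_{\rm loc}$ limit of locally $\Lambda_k$-minimal functions, with $\Lambda_k\to\Lambda$, is locally $\Lambda$-minimal. If $u$ takes finitely many values and is locally $\Lambda$-minimal near $0$, then every $L^1_{\rm loc}$ limit of $u(r\,\cdot)$ as $r\to0$ is a minimal cone.*

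Schoenberg [14] showed that there is a map $P$ from $\mathbb R$ into a Hilbert space such that

$$|P(a)-P(a')|=|a-a'|^\alpha,\quad\text{and distinct values have affinely independent images.}\tag{4.1}$$

**Proposition 4.2.** *A minimal cone in $\mathbb R^3$ takes at most four values. If these are $a_1,\dots,a_n$, there are $p_i\in\mathbb R^3$ with $|p_i-p_j|=|a_i-a_j|^\alpha$ such that the level set of $a_i$ is the cell*

$$\{x:\ p_i\cdot x>p_j\cdot x\ \text{ for all } j\ne i\}.$$

Each value therefore fills one convex cell. Since the $p_i$ are affinely independent, any two cells share a planar face.

**Theorem 4.3.** *Let $d=3$, assume* H1 *and* H2*, and let $\Omega'\subset\Omega$ be compact. There are $\rho,s,\theta>0$, depending only on $\alpha,\beta,M,\Omega,\Omega'$, such that for every global minimizer $\hat u$ of $\mathcal F_y$ and every $x\in\Omega'$:*

(i) *at most four level sets of $\hat u$ meet $B(x,\rho)$;*

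(ii) *any two of them have an interface of area at least $s$ in $\Omega$;*

(iii) *any two of their values differ by at least $\theta$.*

*In particular, $[\hat u]\ge\theta$ on $J_{\hat u}\cap\Omega'$. If $\Omega$ is a rectangular box, one may take $\Omega'=\Omega$.*

*Proof.* We prove the statement for all $\Lambda$-minimal functions with at most $N$ values, which suffices by Lemma 3.2. The case of a box then follows by even reflection to a box three times as large. Indeed, the reflected function has no jumps on the mirrors, so it satisfies (3.1) by summation over the copies. Also, (iii) follows from (ii) and Lemma 3.3(iii).

Suppose that (i) or (ii) fails for $u_k$ at $x_k\in\Omega'$ with $\rho=s=1/k$. Translate $x_k$ to $0$. Let $E^k_i$ be the level sets of $u_k$ and $a_i^k$ their values. Along a subsequence, the number of level sets is fixed, and so is the set $I$ of indices for which $E_i^k$ meets $B(0,1/k)$. We may assume that $a_i^k\to a_i$ and, by Lemma 3.3(ii), that $E_i^k\to E_i$ in measure on a fixed ball. The limits $a_i$ need not be distinct.

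The perimeter bounds pass to the $E_i$. Hence there are $r_l\to0$ such that $E_i/r_l\to C_i$ locally in measure. By Lemma 4.1, $v=\sum_i a_i\mathbb 1_{C_i}$ is a minimal cone.

Choose $k=k(l)$ so large that $1/k=o(r_l^2)$ and that the sets $\tilde E_i^l=E_i^k/r_l$ converge to $C_i$. By Lemma 3.3(iii) we can also require that

$$\text{the area of the interface of }\tilde E_i^l\text{ and }\tilde E_j^l\text{ tends to }0\quad\text{whenever } i\ne j,\ a_i=a_j.\tag{4.2}$$

Lemma 3.3(i) has two consequences. First, $|C_i|>0$ for $i\in I$. Second, if $C_i$ does not meet an open set $O$, then for large $l$ the set $\tilde E_i^l$ does not meet any given open $O'\Subset O$.

Let $O$ be a cell of $v$, with value $a$. In $O'\Subset O$, only indices with $a_i=a$ are present for large $l$. By (4.2), $\operatorname{Per}(\tilde E_i^l;O')\to0$ for every $i$. As $O$ is connected, each $\mathbb 1_{C_i}$ is constant on $O$. By Proposition 4.2, the sets $C_i$, $i\in I$, are therefore distinct cells of $v$. Hence $\sharp I\le4$.

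For distinct $i,j\in I$, take a small ball centered on the common face of $C_i$ and $C_j$, away from the other cells. For large $l$ it meets only $\tilde E_i^l$ and $\tilde E_j^l$, and each fills about half of it. By the relative isoperimetric inequality, the interface of $E_i^k$ and $E_j^k$ has area at least $cr_l^2>1/k$. Thus both (i) and (ii) hold for $u_k$, a contradiction. ∎

## 5. Weak edges in high dimensions

**Theorem 5.1.** *Let $0<\alpha<1/2$. There is $d_0(\alpha)$ such that the following holds when $d\ge d_0(\alpha)$, $\Omega$ is the unit ball of $\mathbb R^d$, $A=I$, and $0<\beta<\beta_0(\alpha,d)$. For every $\theta>0$ there are data $y:\Omega\to[0,1]$ such that every global minimizer $\hat u$ of $\mathcal F_y$ satisfies*

$$\mathcal H^{d-1}\big(\{x\in J_{\hat u}:\ |x|<\tfrac12,\ \ 0<[\hat u]<\theta\}\big)>0 .$$

All these data satisfy H2 with $M=1$. We first construct a minimizer on a half-ball in which one region touches the flat wall at a single point. We then join two such minimizers and open a neck between them.

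A *labeling* is a map $V$ into a finite set of labels whose sets $V_i=\{V=i\}$ have finite perimeter. Its interfaces are $S_{ij}(V)$, with normal $\nu_{ij}$ pointing from $i$ to $j$. For a vector $b$ of gray values, put

$$b_V=\sum_i b_i\mathbb 1_{V_i},\qquad \sigma_{ij}(b)=|b_i-b_j|^\alpha,\qquad \mathcal E_b(V)=\sum_{i<j}\sigma_{ij}(b)\,\mathcal H^{d-1}(S_{ij}(V)).$$

If the vector fields $\xi_i$ are tangent to the boundary of the domain, the Gauss–Green formula gives

$$\sum_{i<j}\int_{S_{ij}(V)}(\xi_j-\xi_i)\cdot\nu_{ij}=-\sum_i\int_{V_i}\operatorname{div}\xi_i .\tag{5.1}$$

### 5.1. A region that touches a wall at one point

Write $x=(x',z)\in\mathbb R^{d-1}\times\mathbb R$, and let $B^+$ be the upper half of the unit ball. Put

$$\bar b_0=\tfrac14,\qquad \bar b_j=\tfrac12+\tfrac{j}{4d}\quad(1\le j\le d).$$

Let $\mathcal B$ be a sufficiently small closed ball about $\bar b$. For $b\in\mathcal B$, (4.1) gives a nondegenerate simplex with edge lengths $\sigma_{ij}(b)$. We place its vertices, smoothly in $b$, as follows. The points $p_1,\dots,p_d$ lie in $\{z=0\}$ and depend only on $b_1,\dots,b_d$. The last vertex is $p_0=(o,\eta)$ with $0<\eta\le1$. Write $o=\sum_{j=1}^d\mu_jp_j$ with $\sum\mu_j=1$.

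**Lemma 5.2.** *Let $\alpha<1/2$. There are $\gamma\in(0,1]$ and $C_\alpha$, independent of $d$, such that for $b\in\mathcal B$:*

(i) *$\mu_j\ge\gamma/d$ for all $j$;*

(ii) *if $G\in\mathbb R^d$ and $X\in\mathbb R^{d-1}$ satisfy $(p_j-p_k)\cdot X=G_k-G_j$ for all $j,k\ge1$, then $|X|\le C_\alpha d^{\alpha}|G|$.*

Let $U^b(x)$ be the index $i\in\{0,\dots,d\}$ that maximizes $p_i\cdot x$. By (i), $h(x')=\max_{j\ge1}(p_j-o)\cdot x'$ is positive for $x'\neq0$. Hence the cell $U_0^b=\{\eta z>h(x')\}$ touches the wall $\{z=0\}$ only at the origin.

From now on $\alpha<1/2$, and $c,C$ denote positive constants depending only on $\alpha$ and $d$. The dimension enters through the next lemma.

**Lemma 5.3.** *If $d\ge d_0(\alpha)$, then for all $b,b'\in\mathcal B$ and every labeling $V$ of $B^+$,*

$$\mathcal E_{b'}(V)\ge\mathcal E_{b'}(U^b)-C|b'-b|^2-C\,|\{V\ne U^b\}|.\tag{5.2}$$

We also need to know that a nearly constant minimizer is exactly constant on most of a region.

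**Lemma 5.4.** *Let $v_k$ be minimizers for $A=I$, data $y_k$, and parameters $\beta_k$, with $\|v_k-y_k\|_1/\beta_k$ bounded. Suppose that $v_k\to u$ in $L^1$, that $\limsup\Phi(v_k)\le\Phi(u)<\infty$, and that $u$ is constant on a convex open set $O$. Then $v_k$ is constant on $O$ outside a set whose volume tends to zero.*

**Proposition 5.5.** *Let $d\ge d_0(\alpha)$. Let $\zeta$ be the gradient of $b'\mapsto\mathcal E_{b'}(U^b)$ at $b$, computed on $B^+$, and define*

$$y=b_i+\frac{\beta\zeta_i}{2|U_i^b\cap B^+|}\quad\text{on } U_i^b\cap B^+.$$

*For all sufficiently small $\beta$, and all $b$ in a neighborhood of $\bar b$ independent of $\beta$, the image $b_{U^b}$ is the unique global minimizer of $\mathcal F_y$ on $B^+$ with $A=I$.*

### 5.2. Opening a neck

*Proof of Theorem 5.1.* We fix $\beta$ small, then take $\varepsilon\in(0,\theta)$ small, and finally let a parameter $\tau$ tend to zero. The constants $c,C$ depend on none of these three numbers.

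*Step 1: Two regions touching at a point.* Use the labels $+,-,1,\dots,d$, with values

$$b_+=\bar b_0+\varepsilon,\qquad b_-=\bar b_0,\qquad b_j=\bar b_j .$$

On $B^+$, take the data and the minimizer of Proposition 5.5 for $b_0=b_+$. On the lower half-ball, take the mirror images of those for $b_0=b_-$. Call the results $y^0$ and $u^0$.

The two halves of $u^0$ have the same trace on the wall. The cost of any image is at least the sum of the costs of its two halves. Hence $u^0$ is the unique minimizer of $\mathcal F_{y^0}$ on $\Omega$. Its labeling $U^0$ selects the largest $p_i\cdot x$ over the vertices of a bipyramid, with base $p_1,\dots,p_d$ and poles $p_\pm=(o_\pm,\pm\eta_\pm)$.

*Step 2: Data with a neck.* For $\tau>0$ put

$$c_\pm=\tau,\quad p^\tau_\pm=\big(o_\pm,\pm\sqrt{\eta_\pm^2+\tau^2}\big),\qquad c_j=0,\quad p_j^\tau=p_j\quad(1\le j\le d).$$

Let $U=U^\tau$ select the largest of the functions

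$$f_i(x)=2p_i^\tau\cdot x+c_i(1+|x|^2),$$

and put $u^\tau=b_U$. Near $0$ the functions $f_\pm$ exceed the others, and $f_+-f_-$ is linear and nonzero. Thus $S_{+-}(U)$ has positive area.

Let $\mathcal E^\circ$ denote $\mathcal E$ without the term for the pair $\{+,-\}$. Let $\zeta^\tau$ be the gradient of $b'\mapsto\mathcal E^\circ_{b'}(U)$ at $b$. Define $y^\tau=u^\tau+r^\tau$, where $r^\tau$ is $y^0-u^0$ plus a constant on each $U_i$, chosen so that

$$2\int_{U_i}r^\tau=\beta\zeta_i^\tau.\tag{5.3}$$

At $\tau=0$ these constants vanish. The cell volumes and interface areas converge as $\tau\to0$, so the constants tend to zero. Hence $y^\tau\to y^0$ in $L^2$, and $|r^\tau|\le C\beta$ for small $\tau$. In particular $\frac18\le y^\tau\le\frac78$.

*Step 3: The cost of closing the neck.* We claim that if $b'$ is near $b$ and $S_{+-}(V)$ has zero area, then

$$\mathcal E_{b'}(V)>\Phi(u^\tau)+\zeta^\tau\cdot(b'-b)-C|b'-b|^2-C|\{V\ne U\}|.\tag{5.4}$$

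Call a pair of labels *ordinary* if it is not $\{+,-\}$. Put $q_i=\frac12\nabla f_i=p_i^\tau+c_ix$. For an ordinary pair, direct expansion gives

$$|q_i-q_j|^2=\sigma_{ij}(b)^2+(c_i-c_j)(f_i-f_j).$$

Each $p_i$ is a vertex of the bipyramid. So there are fixed vectors $n_i$ with $n_i\cdot(q_i-q_j)\ge1$ for $j\ne i$, $|x|\le2$, and small $\varepsilon,\tau$. Put $g_i=\max_kf_k-f_i$ and $\xi_i=q_i-\tau g_in_i$. For ordinary pairs and small $\tau$,

$$|\xi_i-\xi_j|^2\le\sigma_{ij}(b)^2+(\tau-2\tau+C\tau^2)(g_i+g_j)\le\sigma_{ij}(b)^2 .$$

On $S_{ij}(U)$ we have $\xi_j-\xi_i=|q_j-q_i|\,\nu_{ij}$, and for ordinary pairs $|q_j-q_i|=\sigma_{ij}(b)$ there.

The squared lengths of the ordinary pairs have independent differentials at the bipyramid. This holds because the base is a nondegenerate simplex and the poles lie off its hyperplane. The implicit function theorem therefore gives uniformly Lipschitz fields $\xi_i'$ with $|\xi'_i-\xi_i|\le C|b'-b|$ and, for ordinary pairs,

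$$|\xi_i'-\xi_j'|^2=|\xi_i-\xi_j|^2+\sigma_{ij}(b')^2-\sigma_{ij}(b)^2 .$$

These fields have three properties.

* For ordinary pairs, $|\xi_i'-\xi_j'|\le\sigma_{ij}(b')$ everywhere.
* For ordinary pairs, $(\xi'_j-\xi'_i)\cdot\nu_{ij}\ge\sigma_{ij}(b')-C|b'-b|^2$ on $S_{ij}(U)$. Indeed, the vector has length $\sigma_{ij}(b')$ there and makes an angle $O(|b'-b|)$ with $\nu_{ij}$.
* On $S_{+-}(U)$, the normal component is at least $\eta_++\eta_--C|b'-b|>\varepsilon^\alpha$.

Since $f_i(x/|x|^2)=f_i(x)/|x|^2$, the labeling $U$ is invariant under inversion. Let $R_x$ be the reflection in $x^\perp$. The fields $R_x\xi_i'(x/|x|^2)$ then have the same three properties for $\frac12\le|x|\le1$. So do the convex combinations

$$(1-\chi)\,\xi_i'(x)+\chi\,R_x\xi_i'(x/|x|^2),\qquad\chi=(|x|-\tfrac12)_+ .$$

These are tangent to $\partial\Omega$ and have divergence bounded by $C$. Applying (5.1) to $V$ and to $U$ gives

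$$\mathcal E_{b'}(V)>\mathcal E^\circ_{b'}(U)+\varepsilon^\alpha\mathcal H^{d-1}(S_{+-}(U))-C|b'-b|^2-C|\{V\ne U\}|.$$

Taylor's formula for $\mathcal E^\circ_{b'}(U)$ yields (5.4).

*Step 4: The form of the minimizers.* Let $v$ be any minimizer of $\mathcal F_{y^\tau}$. By compactness and Step 1, $v\to u^0$ in $L^2$ and $\Phi(v)\to\Phi(u^0)$ as $\tau\to0$. By Lemma 5.4, one level set of $v$ fills all but $o(1)$ of each cell of $U^0$.

Truncation shows that $\frac18\le v\le\frac78$. Lemma 3.2 then excludes any further level set. Thus, for small $\tau$,

$$v=b'_V,\qquad b'\to b,\qquad |\{V\ne U^0\}|\to0 .$$

By Lemma 3.3(i), the supports of $V_+$ and $V_-$ can intersect only near the origin. Since $b'_+-b'_-\to\varepsilon$, it remains to prove that $S_{+-}(V)$ has positive area for small $\tau$. Suppose that it does not, along a sequence $\tau\to0$.

*Step 5: The labels $+$ and $-$ are rarely exchanged.* Let $m$ be the volume of the set where $V\ne U$ and $\{V,U\}\ne\{+,-\}$. We claim that

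$$|\{V\ne U\}|\le Cm.\tag{5.5}$$

We use Lemma 3.3(i) with $n=d+2$. Its constant $c$ is independent of $\beta$, and all radii below tend to zero with $\tau$. Put $\varrho=(2m/c)^{1/d}$.

Let $N_\pm$ be the infinite convex cones of the labels $\pm$ in $U^0$, and let $e=(0,1)$ be the vertical unit vector. By the formula for $f_i$, within $\Omega$ and up to null sets,

$$N_\pm\mp\tfrac\tau4e\subset U_+\cup U_-,\qquad U_\pm\subset N_\pm\mp C\tau e .$$

Choose $C_1$ so that $B(\pm C_1e,1)\subset N_\pm$, and consider the convex sets

$$O_\pm=\Omega\cap\big(N_\pm\pm(C_1\varrho-\tfrac\tau4)e\big).$$

No $V_j$ with $1\le j\le d$ meets $O_\pm$. This is clear if $m=0$. Otherwise, a point of its support in $O_\pm$ would give $m\ge c\varrho^d=2m$.

As $S_{+-}(V)$ is null, $V$ is constant on $O_+$ and on $O_-$. By Step 4 it equals $+$ and $-$, respectively. Hence $O_+$ and $O_-$ are disjoint, which forces $\tau\le4C_1\varrho$. It follows that $V_+\cap U_-$ lies in a layer of vertical thickness $C\varrho$.

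Let $x\in U_-$ lie in the support of $V_+$. If $B(x,r)$ misses $U_+$, then

$$cr^d\le|V_+\cap B(x,r)|\le m+C\varrho r^{d-1}.$$

This is impossible when $r$ is a large fixed multiple of $\varrho$. So $x$ is within $C\varrho$ of both $N_+$ and $N_-$, and therefore $|x|\le C\varrho$. Thus $|V_+\cap U_-|\le Cm$. The same argument applies to $V_-\cap U_+$, which proves (5.5).

*Step 6: Contradiction.* By Step 4, $\|v-u^\tau\|_2^2\ge c(|b'-b|^2+m)$. By (5.3),

$$2\int r^\tau(v-u^\tau)\le\beta\zeta^\tau\cdot(b'-b)+C\beta|\{V\ne U\}|.$$

Combining these with (5.4) and (5.5), we find

$$\mathcal F_{y^\tau}(v)-\mathcal F_{y^\tau}(u^\tau)>(c-C\beta)(|b'-b|^2+m)\ge0$$

when $\beta$ is small. This contradicts the minimality of $v$. The theorem holds with $y=y^\tau$ for any sufficiently small $\tau$. ∎

## 6. Conclusion: Interpretation of the results

Concavity of the potential has two effects in every dimension. Minimizers take finitely many values, and their weak edges have small total area. The absence of weak edges requires more: two regions of nearly equal value must be unable to touch along a narrow neck. In dimension three, the shape of minimal junctions guarantees this. In high dimensions, for $\alpha<1/2$, widening the neck costs more than it saves.

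The constants of Theorem 4.3 come from compactness and are not explicit. We do not decide the cases $4\le d<d_0(\alpha)$, or $\alpha\ge1/2$ with $d\ge4$. Both theorems concern the isotropic continuum cost (1.1), and make no claim about minimizers on a grid.

## 7. Appendix

**Proof of Lemma 3.1.** We have $T_t(u)=g(u)+\delta\mathbb 1_{\{u>t\}}$, with $g$ Lipschitz and independent of $t$. By the coarea formula, for almost every $t$ the set $\{u>t\}$ has finite perimeter and its reduced boundary lies in $J_u$ up to a null set. Hence $T_t(u)\in\mathcal X$, with traces $T_t(u^\pm)$ almost everywhere on $J_u$.

For $s<s'$, the variable $Z=T_t(s')-T_t(s)\in[0,1]$ has mean $s'-s$. Its variance is $l(\delta-l)$, where $l=|[s,s']\cap I|$. The second derivative of $z^\alpha$ on $(0,1]$ is at most $-\alpha(1-\alpha)$, so

$$\mathbb E Z^\alpha\le(s'-s)^\alpha-\tfrac12\alpha(1-\alpha)\,l(\delta-l).$$

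Finally, $|\vartheta_I(s')-\vartheta_I(s)|\le\min(l,\delta-l)\le2l(\delta-l)/\delta$. Integrating over $J_u$ gives the result. ∎

**Proof of Lemma 3.2.** The rounding is unbiased, and the variance of $T_t(s)$ is at most $\delta\vartheta_I(s)$. So the expected increase of the least-squares term is at most $M\delta\int\vartheta_I(\hat u)$. Lemma 3.1 gives

$$\tfrac14\alpha(1-\alpha)\beta\,|D\vartheta_I(\hat u)|(\Omega)\le M\int_\Omega\vartheta_I(\hat u).$$

By (1.2), $|\{\hat u\in I\}|$ is either zero or at least a constant $v_0>0$, for every $I$. Each point of the essential range in $(0,1)$ is therefore taken on a set of volume at least $v_0$. There are at most $|\Omega|/v_0+2$ values. ∎

**Proof of Lemma 3.3.** Let $E=\{u=a\}$, and let $W\subset E$ have finite perimeter. Let $t_1<t_2<\cdots$ be the distinct distances from $a$ to the other values. Let $A_j$ be the area of the interfaces of $W$ with the level sets at distance $t_j$. Let $A_0$ be the area of the rest of its boundary in $\Omega$, which lies inside $E$.

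Average (3.1) over the two competitors $u\pm t_j\mathbb 1_W$. The average cost per unit area changes as follows.

* Where the contrast exceeds $t_j$, it does not increase, by concavity.
* Where the contrast equals $t_j$, it decreases by $(1-2^{\alpha-1})t_j^\alpha$.
* Elsewhere on the boundary of $W$, it increases by at most $t_j^\alpha$.

Hence

$$(1-2^{\alpha-1})A_j\le A_0+\dots+A_{j-1}+\Lambda t_j^{1-\alpha}|W|,$$

and by induction

$$A_0+\dots+A_j\le C\big(A_0+\Lambda t_j^{1-\alpha}|W|\big).\tag{7.1}$$

For $W=E$ we have $A_0=0$, and (iii) follows.

Now take $W=E\cap B(x,r)$ and $m(r)=|W|$. For almost every $r$, $A_0=m'(r)\le Cr^{d-1}$, which gives (ii). The isoperimetric inequality and (7.1) also give $m^{(d-1)/d}\le C(m'+\Lambda m)$. For $r\le r_0$ the last term can be absorbed. If $x$ is in the support of $E$, then $m>0$, so $(m^{1/d})'\ge c$. This proves (i). ∎

**Proof of Lemma 4.1.** Let $u_k\to u$. Comparison with a constant bounds the energies locally. Let $v$ differ from $u$ on a compact subset of a ball. Along a subsequence, for almost every concentric ball $B$ containing that subset,

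$$\Phi(u_k;B)\le\Phi(v;B)+\int_{\partial B}|u_k-u|^\alpha+\Lambda_k\int_B|u_k-v|,$$

and the boundary term tends to zero. Lower semicontinuity gives the first assertion. The choice $v=u$ gives convergence of the energies on almost every ball.

For the second assertion, compare $u$ with its images under small deformations of the domain. Since $[u]\le[u]^\alpha$, the varifold $[u]^\alpha\mathcal H^{d-1}|_{J_u}$ has mean curvature at most $\Lambda$. By the monotonicity formula [15, section 17], $r^{1-d}\Phi(u;B(0,r))$ has a limit as $r\to0$.

A blow-up $v$ is thus locally $0$-minimal with constant density ratio. The same formula gives $x\cdot\nu=0$ almost everywhere on $J_v$. So $x\cdot Dv=0$, and $v$ is homogeneous of degree zero. ∎

**Proof of Proposition 4.2.** Let $v$ be a minimal cone in $\mathbb R^3$.

*Step 1: The cone is the normal fan of a polytope.* The weighted jump set is the cone over a stationary rectifiable $1$-varifold in $S^2$, with multiplicities in a finite set of positive numbers. By Allard and Almgren [1], such a varifold is a finite union of geodesic arcs of constant multiplicity. The weighted tangent vectors sum to zero at each vertex.

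Define a piecewise constant vector field $Z$ that jumps by $[v]^\alpha\nu$ when $J_v$ is crossed in the direction $\nu$. The balance at the vertices and the simple connectivity of $S^2$ make this consistent. The derivative

$$DZ=[v]^\alpha\,\nu\otimes\nu\;\mathcal H^2|_{J_v}$$

is symmetric and nonnegative. So $Z$ is the gradient of the support function of a convex polytope $K$.

Let $p_1,\dots,p_n$ be the vertices of $K$. Then $v$ has a constant value $a_i$ on the normal cone at $p_i$. We do not yet know that the $a_i$ are distinct. Put

$$P_i=P(a_i),\qquad\sigma_{ij}=|P_i-P_j|,\qquad\ell_{ij}=|p_i-p_j|.$$

By construction, $\sigma_{ij}=\ell_{ij}$ on the edges of $K$.

*Step 2: A necessary condition.* Consider a minimal cone of this form in $\mathbb R^k$, $k\in\{2,3\}$, with $K$ full-dimensional and simplicial. Call a pair $ij$ a *diagonal* if it is not an edge. For $c\in\mathbb R^n$ put $\psi_c(x)=\max_i(p_i\cdot x+c_i)$. For a diagonal, put

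$$w_{ij}(c)=\ell_{ij}^{-1}\,\mathcal H^{k-1}\{x:\ p_i\cdot x+c_i=p_j\cdot x+c_j=\psi_c(x)\}.$$

This set lies in $\{|x|\le C|c|\}$, because $p_i$ and $p_j$ share no proper face. The function $w_{ij}$ is continuous, because no three vertices are collinear. We claim that

$$\sum_{\rm diagonals}(\sigma_{ij}-\ell_{ij})\,\ell_{ij}\,w_{ij}(c)\ge0.\tag{7.2}$$

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,R)$ and to $0$ outside $B(0,R^2)$, with $|\nabla\chi|\le C/(|x|\log R)$. Where $p_i\cdot x+\chi(x)c_i$ is largest, put $v_R=a_i$ and $Z_R=p_i$.

On a large ball $B$, the measures $\operatorname{div}Z_R$ and $\operatorname{div}Z$ have the same integral, namely $\Phi(v;B)$. Therefore

$$0\le\Phi(v_R;B)-\Phi(v;B)=\sum_{i<j}\int_{S_{ij}\cap B}(\sigma_{ij}-\ell_{ij}\cos\omega_{ij}).$$

Here $S_{ij}$ is the new interface, and $\omega_{ij}=O(|\nabla\chi|)$ is the angle between its normal and $p_j-p_i$.

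For large $R$, the diagonals contribute exactly the left side of (7.2). For an edge, $S_{ij}$ lies in a Lipschitz graph, so its area in $B(0,r)$ is at most $Cr^{k-1}$. Since $k\le3$, its contribution is at most $C\int_{S_{ij}}|\nabla\chi|^2\le C/\log R$. Letting $R\to\infty$ proves (7.2).

*Step 3: All two-dimensional faces are triangles* (compare [16]). Let $k=2$, and suppose that $K$ has $n\ge4$ vertices, in cyclic order. Take $c_i=-1$ and all other coordinates zero. The only diagonal with positive weight is $(i-1,i+1)$. By (7.2), $\sigma_{i-1,i+1}\ge\ell_{i-1,i+1}$.

The closed polygon $P_1\dots P_n$ thus has the same side lengths as $K$, and no larger exterior angles. Its total curvature is at most $2\pi$. By Fenchel's theorem [12], a closed polygon with this property is planar and convex. It is nondegenerate, since its exterior angles are less than $\pi$. Hence the $P_i$ are at least four distinct coplanar points, contrary to (4.1).

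Return to $\mathbb R^3$. Near the ray normal to a two-dimensional face of $K$, the cone $v$ coincides with the cylinder over the normal fan of that face. By scaling, this cylinder is minimal. So is its planar section, because a better planar competitor could be used along an arbitrarily long interval. The face is therefore a triangle.

This proves the proposition if $\dim K\le2$. Otherwise $K$ is a simplicial $3$-polytope.

*Step 4: A differential inequality.* For diagonals put $\delta_{ij}=\sigma_{ij}^2-\ell_{ij}^2$, and define

$$Q(c)=\sum_{\rm diagonals}\delta_{ij}w_{ij}(c),\qquad \mathcal D=\sum_{\rm diagonals}\delta_{ij}\,\partial_{c_i}\partial_{c_j}.$$

We show that $\mathcal DQ\ge0$ in the sense of distributions, for any real numbers $\delta_{ij}$.

The volume of a simple polytope is locally a homogeneous polynomial $\mathrm{Vol}$ in the support numbers of its $m$ facets. We use two consequences of the Hodge–Riemann relations [11, 18].

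(a) In dimension three, the Hessian of $\mathrm{Vol}$ has exactly $m-4$ negative eigenvalues.

(b) In dimension four, the quadratic form $L\mapsto L^2\mathrm{Vol}$, on homogeneous second-order operators with constant coefficients, has negative index exactly $m-5$.

Translate $K$ so that $0$ is interior, and put

$$W(c,t)=\big|\{(x,s)\in\mathbb R^4:\ \psi_c(x)\le s\le t\}\big|.$$

For bounded $c$ and large $t$, differentiation gives $\partial_{c_i}\partial_{c_j}W=w_{ij}$ for each diagonal. So $Q=\mathcal DW$. The function $W$ depends continuously on the $p_i$, and small perturbations preserve the edges of a simplicial polytope. We may therefore assume that no four $p_i$ are coplanar.

Under this assumption, $w_{ij}$ is a multiple of the area of a polygon bounded by pairwise nonparallel lines. The side lengths of this polygon are continuous and piecewise linear in $c$. So $Q$ is $C^1$ and piecewise quadratic, and it suffices to check $\mathcal DQ\ge0$ at generic $c$.

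At such a point, for large $t$, $W$ is the volume polynomial of a simple $4$-polytope with $n+1$ facets. Its top facet has the normal fan of the polar body $K^\circ$. Hence

$$\partial_tW=W_0(t-c_1,\dots,t-c_n),$$

where $W_0$ is the cubic volume polynomial of $K^\circ$.

For $f\in\mathbb R^n$ put $L_f=\partial_t\sum_i f_i\partial_{c_i}$. Then $L_f^2W$ is the Hessian of $W_0$ at $(1,\dots,1)$, evaluated on $f$. By (a), the form in (b) is negative definite on a space of operators $L_f$ of dimension $n-4$. By (b), this dimension is maximal.

Since $\partial_t\mathcal DW=\partial_tQ=0$, the operator $\mathcal D$ is orthogonal to that space. Hence $\mathcal DQ=\mathcal D^2W\ge0$.

*Step 5: Gaussian averaging.* The function $Q$ is unchanged when an affine function of $p_i$ is added to each $c_i$. Thus $\sum_i\partial_{c_i}Q=0$ and $\sum_ip_i\,\partial_{c_i}Q=0$. Consequently,

$$\sum_{i,j}(P_i\cdot P_j)\,\partial_{c_i}\partial_{c_j}Q=-\sum_{i<j}(\sigma_{ij}^2-\ell_{ij}^2)\,\partial_{c_i}\partial_{c_j}Q=-\mathcal DQ\le0.$$

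Let $G$ be a centered Gaussian vector with covariance $P_i\cdot P_j$. For any mollification $\tilde Q$ of $Q$, the last inequality shows that $\mathbb E\,\tilde Q(\sqrt s\,G)$ is nonincreasing in $s$. Since $Q$ is continuous with quadratic growth, $\mathbb E\,Q(G)\le Q(0)=0$.

On the other hand, $\delta_{ij}=2\ell_{ij}(\sigma_{ij}-\ell_{ij})+(\sigma_{ij}-\ell_{ij})^2$. So (7.2) gives

$$Q(c)\ge\sum_{\rm diagonals}(\sigma_{ij}-\ell_{ij})^2w_{ij}(c)\ge0 .$$

By (4.1), the support of $G$ contains, up to an additive constant, every vector $c$ for which $c_i$ depends only on $a_i$. For such $c$,

$$w_{ij}(c)>0\quad\Longrightarrow\quad\sigma_{ij}=\ell_{ij}.\tag{7.3}$$

Suppose that several vertices carry the same value, and let $c$ be their indicator. Near $0$, $\psi_c-1$ is the support function of their convex hull. An edge $ij$ of that hull is a diagonal of $K$ with $w_{ij}(c)>0$ and $\sigma_{ij}=0$. This contradicts (7.3), so the $a_i$ are distinct.

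We may now take for $c$ the indicator of any diagonal $\{i,j\}$, and (7.3) gives $\sigma_{ij}=\ell_{ij}$. Thus $(p_i)$ is congruent to the affinely independent family $(P_i)$, and $n=4$. ∎

**Proof of Lemma 5.2.** By continuity it suffices to treat $b=\bar b$. Constants in this proof depend only on $\alpha$. Since $\alpha+\frac12<1$, we can use the space $\dot H^{\alpha+1/2}(\mathbb R)$ of functions modulo constants, with norm

$$\|f\|^2=c_\alpha\iint\frac{|f(s)-f(t)|^2}{|s-t|^{2+2\alpha}}\,ds\,dt .$$

Its elements are $\alpha$-Hölder continuous [5]. Let $P(t)$ represent the functional $f\mapsto f(t)-f(0)$. By translation and scaling, $\|P(t)-P(s)\|=|t-s|^\alpha$ for a suitable $c_\alpha$. So the points $P(\bar b_i)$ realize our simplex.

Interpolate $-G_j$ at $\bar b_j$, $1\le j\le d$, by disjoint bumps of width $1/(8d)$. The resulting function satisfies

$$\|f\|\le C\|f\|_2^{1/2-\alpha}\|f'\|_2^{1/2+\alpha}\le Cd^\alpha|G|.$$

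The vector $X$ corresponds to the orthogonal projection of $f$ on the span of the $P(\bar b_j)-P(\bar b_k)$, $j,k\ge1$. This proves (ii).

Let $e_j$ have least norm subject to $e_j(\bar b_j)=1$ and $e_j(\bar b_k)=0$ for the other $k\ge1$. It lies in the same span, so $\mu_j=e_j(\bar b_0)$. Truncation gives $0\le e_j\le1$. Since $\|e_j\|\le Cd^\alpha$, we have $e_j\ge\frac12$ on an interval of length $c/d$ about $\bar b_j$. Away from the nodes, $e_j$ is a bounded fractional harmonic function. It is therefore smooth there and satisfies

$$\mathcal Le_j(s):=\mathrm{p.v.}\!\int\frac{e_j(t)-e_j(s)}{|t-s|^{2+2\alpha}}\,dt=0 .$$

Fix a smooth $\chi\ge0$ supported in $[\frac18,\frac38]$ with $\chi(\frac14)=1$. Let $\kappa\ge0$ be the largest number such that $w=e_j-\kappa\chi\ge0$. Then $w$ vanishes at some point $s$ in the support of $\chi$, and

$$c/d\le\mathcal Lw(s)=-\kappa\,\mathcal L\chi(s)\le C\kappa .$$

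Since $\mu_j\ge\kappa$, (i) follows. ∎

**Proof of Lemma 5.3.** For each $b\in\mathcal B$ we construct a field $\xi_0^b$ on $\{z\ge0\}\setminus\{0\}$. It is locally Lipschitz, homogeneous of degree zero, horizontal on the wall, and satisfies

$$|\xi_0^b-p_j|\le\sigma_{0j}(b)\quad(1\le j\le d),\qquad\operatorname{div}\xi_0^b\le0.\tag{7.4}$$

During the construction we subtract $o$ from all vertices and from the field. Then $\sum\mu_jp_j=0$ and $\sigma_{0j}^2=|p_j|^2+\eta^2$.

*A horizontal field with large divergence.* For $x'\ne0$ put

$$g_j=1-\frac{p_j\cdot x'}{h(x')}\ge0,\qquad G_j=\min(g_j,2/\gamma),\qquad\bar G=\sum_j\mu_jG_j .$$

Since $\sum\mu_jg_j=1$, we have $\gamma/d\le\bar G\le1$. By Lemma 5.2(i), the set $J=\{j:g_j<2/\gamma\}$ has at least $d/2$ elements.

Define $X(x')\in\mathbb R^{d-1}$ by $p_j\cdot X=\bar G-G_j$. These equations are compatible because the right sides have $\mu$-mean zero. By Lemma 5.2(ii),

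$$|X|\le\Gamma:=2C_\alpha\gamma^{-1}d^{\alpha+1/2}.$$

Consider a region where $h=p_i\cdot x'$. There $G_i=0$, so $X\cdot\nabla h=\bar G$ and $hX\cdot\nabla g_j=G_j-\bar Gg_j$. Hence

$$h\,X\cdot\nabla\bar G=(1-\bar G)\sum_{j\in J}\mu_jg_j\le\bar G.\tag{7.5}$$

To compute the divergence, use the coordinates $t_j=p_j\cdot x'$ on the hyperplane $\sum\mu_jt_j=0$. The formula $(\bar G-G_j)_j$ extends off this hyperplane and takes its values in it. So the divergence equals $\sum_j\partial_{t_j}(\bar G-G_j)$. This gives, almost everywhere,

$$h\operatorname{div}X=\sharp J-1-\sum_{j\in J}\mu_jg_j\ge d/2-2.\tag{7.6}$$

*The field $\xi_0^b$.* Put

$$w=\min(\eta z/h,1),\qquad\omega=1-w,\qquad S=1-\omega^2 .$$

Define $\lambda\ge0$ by

$$2\bar G\lambda+\Gamma^2\lambda^2=\eta^2(1-S^2),\tag{7.7}$$

and set $\xi_0^b=(-\lambda X,\eta S)$. This field equals $p_0$ on $U_0^b$, and it is horizontal when $z=0$. Since $p_j\cdot X\le\bar G$, (7.7) gives the first inequality in (7.4).

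Put $R=\bar G+\Gamma^2\lambda$. Differentiating (7.7) gives $R\nabla\lambda=-\lambda\nabla\bar G-\eta^2S\nabla S$. Where $w<1$, we obtain

$$h\operatorname{div}\xi_0^b=2\eta^2\omega\,\frac{\Gamma^2\lambda+\bar G(1-wS)}{R}-\lambda\,h\operatorname{div}X+\frac{\lambda}{R}\,h\,X\cdot\nabla\bar G .$$

We have $1-wS\le2\omega$ and $\omega^2\le1-S^2$. By (7.7), the latter implies $\eta\omega\Gamma\le R$ and $\eta^2\omega^2\le2\lambda R$. The first term on the right is thus at most $(2\Gamma+8)\lambda$. With (7.5) and (7.6),

$$h\operatorname{div}\xi_0^b\le\lambda\,(2\Gamma+11-d/2).$$

Since $\alpha<1/2$, we have $\Gamma=o(d)$. So (7.4) holds for $d\ge d_0(\alpha)$.

On $U_0^b$, the function $\omega$ built from $b'$ is $O(|b'-b|)$. Both $1-S$ and $\lambda$ are $O(\omega^2)$. Hence

$$|\xi_0^{b'}-p_0(b')|\le C|b'-b|^2\quad\text{on } U_0^b.\tag{7.8}$$

*Conclusion.* Take $\xi_0=\xi_0^{b'}$ and $\xi_j=p_j(b')$ for $j\ge1$. The fields $\xi_i-(\xi_i\cdot x)x$ are tangent to $\partial B^+$, and their differences have length at most $\sigma_{ij}(b')$. Their divergences are $\operatorname{div}\xi_i-(d+1)\,\xi_i\cdot x$. They are bounded, so the origin contributes nothing to (5.1). Using (7.4) and then (7.8),

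$$\mathcal E_{b'}(V)\ge(d+1)\sum_i\int_{V_i}\xi_i\cdot x\ge(d+1)\sum_i\int_{U^b_i\cap B^+}p_i(b')\cdot x-C|b'-b|^2-C|\{V\ne U^b\}|.$$

Now apply (5.1) to $U^b$ and the fields $p_i(b')-(p_i(b')\cdot x)x$. This is allowed because $U_0^b$ has no trace on the wall. Since $x\cdot\nu_{ij}=0$, the first term on the right above equals

$$\sum_{i<j}\int_{S_{ij}(U^b)}(p_j(b')-p_i(b'))\cdot\nu_{ij}.$$

Each vector $p_j(b')-p_i(b')$ has length $\sigma_{ij}(b')$ and makes an angle $O(|b'-b|)$ with $\nu_{ij}$. So this sum is at least $\mathcal E_{b'}(U^b)-C|b'-b|^2$. ∎

**Proof of Lemma 5.4.** Each $v_k$ takes finitely many values. Lower all its values above a level $t$ by the same small amount. Minimality gives

$$\alpha\int_{\partial^*\{v_k>t\}}[v_k]^{\alpha-1}\le2\|v_k-y_k\|_1/\beta_k ,$$

which is bounded uniformly in $k$ and $t$.

Let $O'\Subset O$ be convex. Lower semicontinuity outside $\overline{O'}$ shows that $\Phi(v_k;O')\to0$. By Hölder's inequality,

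$$\operatorname{Per}(\{v_k>t\};O')\le\Big(\int_{\partial^*\{v_k>t\}}[v_k]^{\alpha-1}\Big)^{\alpha}\,\Phi(v_k;O')^{1-\alpha}\to0$$

uniformly in $t$. By the relative isoperimetric inequality, the parts of $O'$ where $v_k$ is above or below its median have volume $o(1)$. Exhausting $O$ by such sets $O'$ completes the proof. ∎

**Proof of Proposition 5.5.** Let $b$ lie in the ball concentric with $\mathcal B$ of half its radius. Write $U$ for $U^b$ restricted to $B^+$, put $u=b_U$, and let $v$ be a minimizer. The inequality $\mathcal F_y(v)\le\mathcal F_y(u)$ reads

$$\beta^{-1}\|v-u\|_2^2+\Phi(v)-\Phi(u)\le\sum_i\frac{\zeta_i}{|U_i|}\int_{U_i}(v-b_i).\tag{7.9}$$

Let $b'\in\mathcal B$, and let $\vartheta$ be the distance to $\{b'_0,\dots,b'_d\}$. Truncate $v$ to $[b'_0,b'_d]$, and then round it successively in each gap between consecutive values $b_i'$. The result is a random image $b'_V$.

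Truncation lowers the cost of each jump by at least $\alpha$ times the reduction in its contrast. Together with Lemma 3.1, this gives

$$\mathbb E\,\mathcal E_{b'}(V)\le\Phi(v)-c|D\vartheta(v)|(B^+).$$

Each function $|\cdot-b_i'|$ is affine on each gap, so $\mathbb E|\{V\ne U\}|\le C\|v-b'_U\|_1$. Combining these two bounds with (5.2), Taylor's formula, and (7.9), we get

$$\beta^{-1}\|v-u\|_2^2+c|D\vartheta(v)|(B^+)\le C|b'-b|^2+C\|v-b'_U\|_1.\tag{7.10}$$

Suppose that $v\ne u$ along a sequence with $\beta\to0$ and $b$ convergent. Taking $b'=b$ in (7.10) gives $\|v-u\|_2\le C\beta$. Then $\|v-y\|_1\le C\beta$, and (7.9) gives $\Phi(v)\le\Phi(u)+C\beta$.

By Lemma 5.4, $v$ equals a constant $b_i'$ on all but $o(1)$ of each $U_i$. For this choice of $b'$ we have $|b'-b|\le C\|v-u\|_2$, so $b'\in\mathcal B$. Also $|\{\vartheta(v)>0\}|=o(1)$.

At each point, $|v-b'_U|$ either equals $\vartheta(v)$ or is at least half the smallest gap. Hence, by (1.2),

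$$\|v-b'_U\|_1\le\int\vartheta(v)+C\|v-b'_U\|_2^2\le o(1)\,|D\vartheta(v)|(B^+)+C\|v-u\|_2^2 .$$

Now (7.10) gives $\beta^{-1}\|v-u\|_2^2\le C\|v-u\|_2^2$. So $v=u$ for small $\beta$, a contradiction. ∎
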